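# Tight bounds for compact demand-independent plant location relaxations of a multi-echelon location–distribution problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Gendron and Semet showed that the binary relaxation of their two-echelon location–distribution problem is a simple plant location problem (SPLP). We ask how close any SPLP can come to the problem itself. We allow arbitrary plants, clients and nonnegative costs, and require that one SPLP give a lower bound for every subset of the $n$ potential customers. We construct in polynomial time such a relaxation with worst-case ratio $O(n^{1/3})$. We then show that the exponent cannot be improved. For fixed $b$ and $\varepsilon>0$, there are networks, of size quasi-polynomial in $n$, on which every such relaxation of size at most the $b$th power of the network size has ratio at least $n^{1/3-\varepsilon}$. If each customer is represented by a single client, we obtain a trade-off that is tight up to a constant factor. On networks with at most $n^2$ depot–satellite arcs, the best worst-case ratio with $n^b$ plants is $\Theta((n/b)^{1/3})$, for $4\le b\le n^{1-\varepsilon}$. Costs are not assumed to be metric.

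*Keywords:* Multi-echelon location–distribution problem; Relaxations; Simple plant location problem; Worst-case analysis

## 1. Introduction

We study the location–distribution problem that Gendron and Semet [1] drew from a fast delivery application. Products travel through depots and satellites to customers. Depots have fixed costs, and vehicles and product batches are paid for in whole units. The strongest relaxation in [1] allows fractional numbers of vehicles and batches. It reduces to a *simple plant location problem* (SPLP) whose plants are the depots. It is solved in seconds, but leaves gaps of about 10–17% on the instances tested there.

The authors attribute this reduction to the absence of fixed costs at the satellites. Whole vehicles and batches act like such costs, and this suggests a question: could a larger SPLP, with other plants and other clients, account for them approximately? To make the question precise, we keep one feature of the SPLP of [1]. Its costs do not depend on which customers place an order, so the same model gives a lower bound for any subset of the $n$ potential customers. We call such a model *demand-independent*. This is a natural requirement in the application, where the network is fixed and the orders change.

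We show that, for demand-independent SPLP relaxations with nonnegative costs and size polynomial in that of the network, the best worst-case ratio is $n^{1/3+o(1)}$. The upper bound uses one client per customer. The lower bound allows a customer to be represented by any set of clients, possibly shared with other customers, and uses networks of size quasi-polynomial in $n$. For one client per customer, small networks suffice, and we determine the trade-off between the number of plants and the ratio up to a constant factor. No complexity assumption is needed.

Several lines of work are related. Gendron, Khuong and Semet [2,3] study relaxations of the two-level problem with single assignment, including a Lagrangian relaxation with an SPLP subproblem. Its multipliers are tuned to the customers being served, so our lower bounds do not apply to it. For metric multi-level models with linear transportation costs, path reductions to the SPLP lose only a constant factor [4]. For general fixed-charge networks, the best earlier guarantee that we know is $O(\sqrt n)$. It follows from Zelikovsky's height reduction [5,6] at height two, with the nodes as plants. We improve it by first removing large cheap sets of customers, an idea also used in universal set covering [7].

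Polynomial lower bounds are known for approximating general submodular and subadditive functions by short descriptions [8,9]. They rest on counting and do not apply here, since the network is itself an exact description of the cost function. Linear programming also escapes the obstacle. Our hard instances are directed Steiner problems with three layers of arcs, for which the flow relaxation has gap $O(\log n)$ [10]. The loss comes from the form of the SPLP.

Section 2 gives the definitions, and Section 3 the upper bounds. Section 4 treats lower bounds with one client per customer. Section 5 analyzes the structure of general relaxations, and Section 6 proves the general lower bound. Section 7 collects the results.

## 2. Notation and definitions

We follow the notation of [1]. The sets of depots, satellites and potential customers are $D$, $S$ and $L$, with $n=|L|$. The set of depot–satellite arcs is $A_{DS}$. Depot $i$ is connected to the satellites in $S_i^D$, and satellite $j$ to the customers in $L_j^S$. Every customer lies on some path $(i,j,l)$, and every depot has at least one arc. The *size* $\nu$ of the network is its number of nodes and arcs.

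Customer $l$ orders $n_l>0$ units with total volume $v_l>0$. The positive capacities are $P$ for a vehicle supplying a depot, $R$ for a vehicle supplying a satellite, and $Q$ for a batch. The nonnegative costs are:

- $f_i$ for using depot $i$, and $d_i$ per vehicle supplying it;
- $e_{ij}$ per vehicle on arc $(i,j)$;
- $g_j$ per batch at satellite $j$;
- $c_{jl}$ for serving customer $l$ from satellite $j$.

A solution for $A\subseteq L$ chooses a path $(i,j,l)$ for each $l\in A$, with each satellite supplied by at most one depot. Let $V_i$ and $V_{ij}$ be the resulting volumes, and $N_j$ the number of units at $j$. The cost is

$$
\sum_{i\text{ used}}\Big(f_i+d_i\Big\lceil \frac{V_i}{P}\Big\rceil\Big)+\sum_{(i,j)}e_{ij}\Big\lceil \frac{V_{ij}}{R}\Big\rceil+\sum_j g_j\Big\lceil \frac{N_j}{Q}\Big\rceil+\sum_{(i,j,l)\text{ chosen}}c_{jl}.
$$

Its minimum, $Z(A)$, is the optimal value of the models of [1] with customer set $A$.

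**Definition 1.** Consider a set $\Pi$ of plants with costs $F_p\ge0$, a set $\Gamma$ of clients with costs $C_{p\gamma}\in[0,\infty]$, and a set $\Gamma_l\subseteq\Gamma$ for each $l\in L$. Write $\Gamma(A)=\bigcup_{l\in A}\Gamma_l$ and

$$
\Phi(A)=\min_{O\subseteq\Pi}\Big\{\sum_{p\in O}F_p+\sum_{\gamma\in\Gamma(A)}\min_{p\in O}C_{p\gamma}\Big\}.
$$

These data form a (demand-independent) *SPLP relaxation* if $\Phi(A)\le Z(A)$ for all $A\subseteq L$. The relaxation is *simple* if $\Gamma=L$ and $\Gamma_l=\{l\}$ for all $l$.

**Definition 2.** The *ratio* of an SPLP relaxation is the least $\alpha\ge1$ such that $Z(A)\le\alpha\Phi(A)$ for all $A\subseteq L$, or $\infty$ if there is none.

The data may depend in any way on the instance, and need not be efficiently computable. They may not depend on $A$, since otherwise one plant of cost $Z(A)$ would be exact. Nonnegativity excludes encodings in which a large constant is subtracted from the optimal value.

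The SPLP of [1] is a simple relaxation. Its plants are the depots, with costs $f_i$, and serving $l$ from $i$ costs $\min_j C_{ijl}$, where

$$
C_{ijl}=c_{jl}+n_l\frac{g_j}{Q}+v_l\Big(\frac{d_i}{P}+\frac{e_{ij}}{R}\Big).
$$

Its ratio is unbounded even for $n=1$: let only the costs $e_{ij}$ be positive, and let $v_l/R\to0$.

To account for the first vehicle and the first batch, put $a_i=f_i+d_i$ and $a_{ij}=e_{ij}+g_j$. Let $\Psi(A)$ be the minimum of

$$
\sum_{i\text{ used}}a_i+\sum_{(i,j)\text{ used}}a_{ij}+\sum_{(i,j,l)\text{ chosen}}C_{ijl}
$$

over all choices of one path for each $l\in A$, without the single-assignment restriction. The function $\Psi$ is nondecreasing and subadditive.

**Proposition 3.** *For all $A\subseteq L$, we have $Z(A)\le\Psi(A)\le2Z(A)$.*

**Proof.** If each satellite is supplied by at most one depot, the objective of $\Psi$ is obtained from that of $Z$ by replacing $\lceil x\rceil$ with $1+x$ for each positive load. For $x>0$, we have $\lceil x\rceil\le1+x\le2\lceil x\rceil$. It remains to see that $\Psi$ has an optimal solution of this kind. As in [1], move all customers of satellite $j$ to the used arc $(i,j)$ that minimizes $d_i/P+e_{ij}/R$. This does not increase the cost. $\square$

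## 3. Relaxations with ratio $O(n^{1/3})$

**Proposition 4.** *Let $b\ge1$ be an integer and $\alpha=\lceil(n/b)^{1/3}\rceil$. Every instance has a simple SPLP relaxation with at most $|D|(n+1)+|A_{DS}|^b$ plants and ratio at most $4\alpha+2$. For fixed $b$, it can be built in polynomial time.*

**Proof.** Fix a depot $i$. A *star* is a pair $(j,B)$ with $j\in S_i^D$ and $\emptyset\ne B\subseteq L_j^S$. Its cost is $a_{ij}+\sum_{l\in B}C_{ijl}$, and its *density* is its cost divided by $|B|$. As in the greedy method of [11], repeatedly select a star of minimum density among those containing no previously selected customer, until none remains. Each step is done by sorting the costs $C_{ijl}$ for each $j$. There are at most $n$ steps.

We create two kinds of plants, with minima over an empty set equal to $\infty$.

1. For each $u\ge0$ up to the number of selected stars, plant $(i,u)$ costs $a_i$ plus the cost of the first $u$ stars. It serves the customers of these stars at cost $0$, and any other customer $l$ at cost $\min_j(a_{ij}+C_{ijl})$.
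2. For each $H\subseteq S_i^D$ with $1\le|H|\le b$, plant $(i,H)$ costs $a_i+\sum_{j\in H}a_{ij}$. It serves $l$ at cost $\min_{j\in H}C_{ijl}$.

Let $\Phi_0$ be the value of the resulting SPLP. Opening a plant and serving a set $B$ from it costs at least $\Psi(B)$. By subadditivity, $\Phi_0\ge\Psi$.

Conversely, take an optimal solution for $\Psi(A)$. Let $A_i$ be the set of customers that it serves through depot $i$, and let $T$ be the cost of this part of the solution. Let $u$ be maximal such that the first $u$ stars of depot $i$ all have density at most $\alpha T/n$. Plant $(i,u)$ costs at most $a_i+\alpha T$.

Let $A'$ consist of the customers of $A_i$ outside these stars. Every star within $A'$ has density greater than $\alpha T/n$, and the solution partitions $A'$ into stars of total cost at most $T$. Hence $|A'|<n/\alpha$.

Call a satellite *heavy* if the solution uses it for more than $\alpha$ customers of $A'$. There are fewer than $n/\alpha^2\le\alpha b$ heavy satellites, so they can be split into at most $\alpha$ groups $H$ of size at most $b$. Open the corresponding plants $(i,H)$ and use them for the customers of $A'$ at heavy satellites. Serve the rest of $A_i$ from $(i,u)$. Each charge $a_{ij}$ is then paid at most $\alpha$ times, apart from the cost of the stars. The total is at most

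$$
(a_i+\alpha T)+\alpha a_i+\alpha(T-a_i)\le(2\alpha+1)T.
$$

Summing over the depots and using Proposition 3, we get $Z\le\Phi_0\le(4\alpha+2)Z$. Dividing all SPLP costs by $4\alpha+2$ gives the relaxation. $\square$

The exponent does not grow with the number of echelons. Consider an acyclic network with a root from which all customers can be reached. Each used arc has a fixed cost and a cost per vehicle, with an arc-dependent volumetric capacity. A solution is an arborescence from the root to the customers of $A$. Definitions 1 and 2 apply unchanged.

**Proposition 5.** *Let $\alpha=\lceil n^{1/3}\rceil$. Such a network has a simple SPLP relaxation of ratio at most $6\alpha$, with one plant for each path starting at the root and at most $\alpha$ further plants.*

**Proof.** Replace $\lceil x\rceil$ by $1+x$ on used arcs and allow arbitrary paths. This defines a nondecreasing subadditive function $\Psi$, with a fixed charge and a cost per unit of volume on each arc. Rerouting along a shortest-path tree of the used arcs shows that some optimal solution is an arborescence. Thus $Z\le\Psi\le2Z$.

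Let $\mu=\lceil n/\alpha\rceil$. While at least $\mu$ customers remain, remove a set $B$ of $\mu$ of them that minimizes $\Psi(B)$. Each of these at most $\alpha$ sets becomes a plant of cost $\Psi(B)$, serving only $B$, at cost $0$.

Each path $\pi$ from the root, including the trivial one, also becomes a plant, whose cost is the sum of the fixed charges on $\pi$. It serves $l$ by the cheapest extension of $\pi$ to $l$. The customer pays its volume costs on the whole path and the fixed charges on the extension. The resulting SPLP satisfies $\Phi_0\ge\Psi$.

Given $A$, let $T=\Psi(A)$, and open all plants $B$ with $\Psi(B)\le T$. The set $A'$ of customers of $A$ outside these plants has fewer than $\mu$ elements. Otherwise it would contain $\mu$ customers of cost at most $T$, contrary to the greedy choice. Hence $|A'|<\alpha^2$.

Take an optimal arborescence for $A'$. As in [5,6], repeatedly choose a lowest node whose subtree contains at least $\alpha$ unassigned customers, and assign them to the plant of the path to that node. Assign the remaining customers to the trivial path. Fewer than $\alpha$ nontrivial paths are opened, each of cost at most $T$. Each arc lies in the extensions of fewer than $\alpha$ customers. Hence $\Phi_0(A)\le3\alpha T$, and we divide all costs by $6\alpha$. $\square$

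## 4. Lower bound for simple relaxations

All our hard instances are *fixed-charge instances*. In these, $n_l=v_l=1$, $P=Q=R=n$, $d_i=e_{ij}=c_{jl}=0$, $g_j=1$, and $f_i=t$ for an integer $t\ge1$. Each satellite is connected to exactly one depot. A solution therefore costs $t$ per depot used and $1$ per satellite used.

**Proposition 6.** *For all integers $\alpha\ge2$ and $b\ge1$, there is a fixed-charge instance with one depot, $n\le2560\,\alpha^3b$ customers and at most $n^2$ satellites, on which every simple SPLP relaxation with fewer than $\alpha^b$ plants has ratio greater than $\alpha$.*

**Proof.** Put $s=16\alpha$ and $t=4\alpha b$, and choose a prime $q$ with $20\alpha t\le q\le40\alpha t$. The customers are the points $(x,y)\in\{1,\dots,s\}\times\mathbb F_q$. The satellites are the $q^2$ lines $y=u_1x+u_0$, each connected to its $s$ points. A *fibre* is the set of customers with a given $x$. A nonempty subset $B$ of a fibre has $Z(B)=t+|B|$.

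Suppose that a simple relaxation with fewer than $\alpha^b$ plants has ratio at most $\alpha$. Multiply its costs by $\alpha$, so that $Z\le\Phi\le\alpha Z$. Let $B_p=\{l:C_{pl}\le1/2\}$. If $B$ is a nonempty subset of $B_p$ within one fibre, then

$$
t+|B|\le\Phi(B)\le F_p+|B|/2.
$$

Thus $F_p\ge t$ whenever $B_p\neq\emptyset$, and $B_p$ has at most $2F_p$ points in each fibre.

Call a set $O$ of plants *admissible* if $B_p\ne\emptyset$ for all $p\in O$ and $\sum_{p\in O}F_p\le2\alpha t$. Such a set has at most $2\alpha$ plants, so there are at most $\alpha^{2\alpha b}$ admissible sets. Moreover, $B_O=\bigcup_{p\in O}B_p$ has at most $4\alpha t$ points in each fibre.

Let $A$ be the union of $t$ independent uniformly random lines. Then $Z(A)\le2t$, so $\Phi(A)\le2\alpha t$. Take an optimal SPLP solution, and let $O$ consist of its open plants with $B_p\ne\emptyset$. The set $O$ is admissible, and each customer outside $B_O$ pays more than $1/2$. Therefore

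$$
|A\setminus B_O|\le4\alpha t. \tag{1}
$$

Now fix an admissible $O$ and draw the lines one at a time. A point is *blocked* if it lies in $B_O$ or on an earlier line. Each fibre has at most $5\alpha t\le q/4$ blocked points. The values of a random line at two distinct abscissae are independent and uniform. The number of blocked points on the next line thus has mean and variance at most $s/4$. By Chebyshev's inequality, it is at least $s/2$ with probability at most $4/s=1/(4\alpha)$, whatever the earlier lines are. Call the line *bad* in this case.

If at least $t/2$ lines are not bad, then $|A\setminus B_O|>ts/4=4\alpha t$. So (1) holds with probability at most

$$
\binom{t}{t/2}(4\alpha)^{-t/2}<\alpha^{-t/2}=\alpha^{-2\alpha b}.
$$

By the union bound, some $A$ violates (1) for every admissible $O$, a contradiction. $\square$

This instance has an exact relaxation with two clients per customer: one client requires the depot, and the other requires a satellite. Ruling out such devices in general takes a different argument.

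## 5. Structure of general relaxations

We first recall the classical covering form of the SPLP (see [12]).

**Proposition 7.** *Consider an SPLP relaxation with at most $N$ plants and at most $N$ clients, and put $N_0=N(N+1)$. There is a set covering problem with at most $N_0$ rows, at most $N_0$ columns and nonnegative costs, and a set $\mathcal R_l$ of rows for each $l\in L$, such that $\Phi(A)$ is the minimum cost of covering $\bigcup_{l\in A}\mathcal R_l$.*

**Proof.** Each plant $p$ is a column of cost $F_p$. For a client $\gamma$, list the distinct finite values of $C_{p\gamma}$, together with $0$, as $0=\tau_0<\tau_1<\dots<\tau_h$. For $1\le u\le h$, create a row covered by the plants with $C_{p\gamma}<\tau_u$ and by a private column of cost $\tau_u-\tau_{u-1}$. Create one more row, covered by the plants with $C_{p\gamma}<\infty$.

If the open plants cover this last row, the private columns needed for $\gamma$ cost exactly $\min_{p\text{ open}}C_{p\gamma}$. Let $\mathcal R_l$ consist of the rows of the clients in $\Gamma_l$. $\square$

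From now on, $p$ denotes a column of this problem and $F_p$ its cost. For a nonnegative vector $y$ indexed by the columns, write $F(y)=\sum_pF_py_p$. Write $y(\rho)$ for the sum of $y_p$ over the columns covering row $\rho$.

The columns need not resemble depots or satellites. The next proposition shows that validity nevertheless produces fractional substitutes for both, at a logarithmic loss. Its proof uses the standard exponential-moment bound on the effect of conditioning.

**Proposition 8.** *Consider an SPLP relaxation of a fixed-charge instance, in the form of Proposition 7. Let depot $i$ have $\eta\ge t$ satellites. There are nonnegative vectors $y^i$ and $z^j$, $j\in S_i^D$, such that*

$$
F(y^i)\le2t,\qquad \sum_{j\in S_i^D}F(z^j)\le\eta\,\big(2\ln(N_0\eta)+2\big), \tag{2}
$$

$$
2y^i(\rho)+z^j(\rho)\ge1\qquad\text{for all } j\in S_i^D,\ l\in L_j^S,\ \rho\in\mathcal R_l. \tag{3}
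$$

**Proof.** For $J\subseteq S_i^D$, the customers connected to $J$ can be served at cost at most $t+|J|$. Since $\Phi\le Z$, their rows have a cover $O_J$ of cost at most $t+|J|$.

Choose $J$ at random, including each satellite independently with probability $\pi=t/\eta$. Define

$$
y^i_p=\Pr[p\in O_J],\qquad x_p^j=\Pr[p\in O_J\mid j\in J],\qquad z_p^j=\max\{0,\,x_p^j-2y_p^i\}.
$$

Then $F(y^i)\le t+\pi\eta=2t$. The vector $x^j$ is an average of covers of the rows of the customers in $L_j^S$. This gives (3).

If $y_p^i=0$, then $z_p^j=0$ for all $j$. Otherwise, put $y=y^i_p$ and $G=\{j:z_p^j>0\}$, and let $\xi$ be the conditional expectation of $|J\cap G|$ given $p\in O_J$. By Jensen's inequality,

$$
e^{\xi}\le\frac{\mathbb E\,e^{|J\cap G|}}{y}=\frac{(1+(e-1)\pi)^{|G|}}{y}\le\frac{e^{2\pi|G|}}{y}.
$$

With $\Lambda=N_0\eta$, it follows that

$$
\pi\sum_jz_p^j=y\,(\xi-2\pi|G|)\le y\ln\frac1y\le y\ln\Lambda+\frac1\Lambda .
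$$

The last step uses $\ln u\le u$ with $u=1/(\Lambda y)$. A column with $y^i_p>0$ belongs to some $O_J$, so it costs at most $t+\eta\le2\eta$. Multiplying by $F_p$ and summing over these columns gives $\pi\sum_jF(z^j)\le2t\ln\Lambda+2$. Dividing by $\pi$ proves (2). $\square$

## 6. Lower bound for general relaxations

By (3), each row is covered either by the vector of a depot or by the vector of its satellite. Rows covered by many depot vectors are covered by an average of them, which is cheap. For the other rows, we want a set of customers that has several cheap covers by satellites, with depots that no row can anticipate. The same set must be expensive to serve, because each depot holds few of the useful satellites. We build such sets from traces of polynomials, as in dual BCH codes [13].

Fix an integer $k\ge1$, and let $\kappa$ be a sufficiently large integer. Constants in asymptotic notation may depend on $k$ and, in Proposition 11, on $b$. Put

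$$
m=2k+1,\quad q=2^\kappa,\quad s=q^k,\quad t=q^{k+1},\quad \beta=k\kappa,\quad\delta=\kappa^3,\quad r=\binom{\delta}{k+1}.
$$

Let $X=\mathbb F_q^m$ and $\Sigma=\mathbb F_2^\beta$, so that $|X|=ts$ and $|\Sigma|=s$.

Choose linear forms $\ell_1,\dots,\ell_\delta$ on $X$ such that any $m$ of them are independent. The rows of a Vandermonde matrix will do, since $\delta\le q$. For $I\subseteq\{1,\dots,\delta\}$, let $X_I=\bigcap_{u\in I}\ker\ell_u$. A *direction* is a set $I$ of size $k+1$, so there are $r$ directions. The cosets of $X_I$ are the *flats* of direction $I$. They partition $X$ into $t$ sets of size $s$.

The trace $\operatorname{Tr}:\mathbb F_q\to\mathbb F_2$ is additive and surjective, and satisfies $\operatorname{Tr}(x^2)=\operatorname{Tr}(x)$. A *word* is a map

$$
w=(\operatorname{Tr}\varphi_1,\dots,\operatorname{Tr}\varphi_\beta):X\to\Sigma,
$$

where the $\varphi_h$ are polynomials over $\mathbb F_q$ of total degree at most $2\delta$. The words form an additive group $\mathcal W$ that contains the constants and is invariant under translations of $X$. By interpolation, the values of a uniformly random word at any $2\delta+1$ distinct points are independent and uniform.

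Let $\mathcal W_\lambda$ be the group of restrictions of words to a flat $\lambda$. Under an affine parametrization of $\lambda$, it is the analogous group in $k$ variables. Its size is therefore the same for all flats, say $sM$. It splits into $M$ *classes* modulo the constants. Counting coefficients gives

$$
\log M=O(\kappa^{3k+2}),\qquad\log|\mathcal W|=O(\kappa^{3m+2}). \tag{4}
$$

For each flat, we will choose a numbering of its classes by $1,\dots,M$. These numberings define a fixed-charge instance with depot cost $t$:

- The customers are the pairs $(x,\sigma)\in X\times\Sigma$, so $n=q^{3k+1}$.
- The satellites are the pairs $(\lambda,w')$ with $w'\in\mathcal W_\lambda$. Satellite $(\lambda,w')$ is connected to the customers $(x,w'(x))$, $x\in\lambda$.
- The depots are the pairs $(I,u)$, where $I$ is a direction and $1\le u\le M$. Depot $(I,u)$ is connected to the satellites $(\lambda,w')$ for which $\lambda$ has direction $I$ and $w'$ lies in class $u$.

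Each depot has $ts$ satellites, and $\log\nu=O(\kappa^{3k+2})$. For a word $w$, let

$$
A_w=\{(x,w(x)):x\in X\}.
$$

**Proposition 9.** *The numberings can be chosen so that $Z(A_w)\ge ts/\beta$ for every word $w$.*

**Proof.** Choose the numberings independently and uniformly at random. Fix a word $w$ and a depot $(I,u)$. Call a satellite *rich* if it is connected to more than $\beta$ customers of $A_w$. For a flat $\lambda$ of direction $I$, let $Y_\lambda$ count the customers of $A_w$ connected to rich satellites of this depot on $\lambda$. The $t$ variables $Y_\lambda$ are independent and lie in $[0,s]$.

If $w'$ is a uniformly random member of class $u$, then $w|_\lambda-w'$ is uniform in $\mathcal W_\lambda$. The variable $Y_\lambda$ counts the points in level sets of this map with more than $\beta$ elements. Since $\beta\le2\delta$, a given point lies in such a level set with probability at most

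$$
\binom{s-1}{\beta}s^{-\beta}\le\frac1{\beta!}\le2^{1-\beta}=\frac2s.
$$

Hence $\mathbb EY_\lambda\le2$. By convexity, $\mathbb Ee^{Y_\lambda/s}\le1+2(e-1)/s\le e^{4/s}$. Markov's inequality gives

$$
\Pr\Big[\sum_\lambda Y_\lambda\ge5t\Big]\le e^{-t/s}=e^{-q}.
$$

By (4), the number of pairs of a word and a depot is less than $e^q$ for large $\kappa$. So, for some numberings, every depot reaches fewer than $5t$ customers of every $A_w$ through rich satellites.

A solution for $A_w$ with $h_1$ depots and $h_2$ satellites then satisfies $ts\le5th_1+\beta h_2\le\beta(th_1+h_2)$, as $\beta\ge5$. Its cost is $th_1+h_2$. $\square$

We fix these numberings. The next proof uses Finner's inequality [14] in the following form. Let events $E_1,\dots,E_r$ each be determined by a subfamily of a finite family of independent random variables. If each variable belongs to at most $\Delta$ of these subfamilies, then

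$$
\Pr\Big[\bigcap_hE_h\Big]\le\prod_h\Pr[E_h]^{1/\Delta}. \tag{5}
$$

**Proposition 10.** *Fix a customer $(x,\sigma)$. For each direction $I$, let $\lambda_I$ be the flat of direction $I$ through $x$, and let $D_I$ be a set of at most $M/2$ depots of direction $I$. Let $w$ be uniformly random subject to $w(x)=\sigma$. The probability that, for every $I$, the depot of satellite $(\lambda_I,w|_{\lambda_I})$ belongs to $D_I$ is at most $2^{-r/4^k}$.*

**Proof.** Translate $X$ so that $x=0$ and $\lambda_I=X_I$. Let $E_I$ be the event for direction $I$. The restriction $w|_{X_I}$ is uniform among the members of $\mathcal W_{X_I}$ with value $\sigma$ at $0$. Each class contains exactly one such member, so $\Pr[E_I]\le1/2$.

We now express $w$ through independent variables. A coordinate of $w-\sigma$ is the trace of a polynomial without constant term. Squaring a term does not change its trace. By repeated squaring, we may thus assume that every term has degree in $(\delta,2\delta]$. This step removes the low-order terms at $x$, which would otherwise be common to many directions.

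For $T\subseteq\{1,\dots,\delta\}$ with $|T|=2k=m-1$, let

$$
\chi_T=\prod_{u\notin T}\ell_u.
$$

These are the interpolation polynomials of Chung and Yao [15]. At a nonzero point of the line $X_T$, the polynomial $\chi_T$ is nonzero and all other $\chi_{T'}$ vanish. So they are linearly independent. Their number, $\binom{\delta}{m-1}$, is the dimension of the space of homogeneous polynomials of degree $\delta-2k$. They therefore form a basis of that space.

Consequently, every polynomial whose terms have degrees in $(\delta,2\delta]$ can be written as $\sum_T\chi_T\psi_T$, where the terms of $\psi_T$ have degrees in $(2k,\delta+2k]$. Choose polynomials $\psi_{T,h}$ of this kind independently and uniformly, for all $T$ and $1\le h\le\beta$, and set

$$
w=\sigma+\Big(\operatorname{Tr}\sum_T\chi_T\,\psi_{T,h}\Big)_{h=1}^{\beta}.
$$

The map from the $\psi_{T,h}$ to $w-\sigma$ is a homomorphism onto the group of words that vanish at $0$. Hence $w$ has the required distribution.

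The polynomial $\chi_T$ vanishes on $X_I$ unless $I\subseteq T$. So $E_I$ depends only on the variables $\psi_{T,h}$ with $T\supseteq I$. Each $T$ contains $\binom{2k}{k+1}\le4^k$ directions, and (5) gives the result. $\square$

**Proposition 11.** *Fix integers $k,b\ge1$. For all sufficiently large $\kappa$, the instance above has $n=2^{\kappa(3k+1)}$ customers and size $\nu=2^{O((\log n)^{3k+2})}$, and every SPLP relaxation with at most $\nu^b$ plants and at most $\nu^b$ clients has ratio*

$$
\Omega\!\left(\frac{n^{k/(3k+1)}}{(\log n)^{9k+8}}\right).
$$

**Proof.** Apply Proposition 7 with $N=\nu^b$, so that $\ln N_0=O(\kappa^{3k+2})$. Apply Proposition 8 to every depot, with $\eta=ts$, and put

$$
\zeta=2\ln(N_0ts)+2=O(\kappa^{3k+2}).
$$

Each satellite has a unique depot, so each $z^j$ is well defined. Choose a uniformly random word $w$, and let $J_w$ be the set of satellites $(\lambda,w|_\lambda)$, over all flats $\lambda$. Consider the vector

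$$
\omega=\frac8M\sum_{i\in D}y^i+2\sum_{j\in J_w}z^j .
$$

We show that, for some $w$, it is a cheap fractional cover of the rows of $A_w$.

(1) *Cost.* There are $rM$ depots, so the first term costs at most $16rt$. Each satellite belongs to $J_w$ with probability $1/(sM)$. By (2), the expected cost of the second term is at most

$$
\frac{2}{sM}\cdot rM\cdot ts\,\zeta=2rt\zeta .
$$

By Markov's inequality, with probability at least $1/2$,

$$
F(\omega)\le16rt+4rt\zeta. \tag{6}
$$

(2) *Feasibility.* Fix a customer $l$ and a row $\rho\in\mathcal R_l$. For each direction $I$, let $D_I$ be the set of depots $i$ of direction $I$ with $y^i(\rho)\ge1/4$.

If $|D_I|>M/2$ for some $I$, then $\omega(\rho)\ge(8/M)(M/2)(1/4)=1$ for every $w$.

Otherwise, condition on $l\in A_w$. By Proposition 10, except with probability at most $2^{-r/4^k}$, some satellite $j\in J_w$ connected to $l$ has a depot $i$ with $y^i(\rho)<1/4$. Then (3) gives $z^j(\rho)>1/2$, and again $\omega(\rho)\ge1$.

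The probability that some row of some customer of $A_w$ is not covered by $\omega$ is thus at most $nN_0\,2^{-r/4^k}$. This is less than $1/2$ for large $\kappa$, because $r=\Theta(\kappa^{3k+3})$ while $\log(nN_0)=O(\kappa^{3k+2})$.

Choose $w$ for which $\omega$ covers all rows of $A_w$ and satisfies (6). For a covering problem with at most $N_0$ rows, the integer optimum is at most $1+\ln N_0$ times the fractional optimum [16,17]. Therefore

$$
\Phi(A_w)\le(1+\ln N_0)(16rt+4rt\zeta)=O(t\,\kappa^{9k+7}).
$$

By Proposition 9, $Z(A_w)\ge ts/(k\kappa)$. The ratio is thus $\Omega(s/\kappa^{9k+8})$. Finally, $s=n^{k/(3k+1)}$ and $\kappa=\Theta(\log n)$. $\square$

## 7. Summary of the bounds

Let $\alpha_b(n)$ be the supremum, over two-echelon instances with $n$ customers, of the best ratio of an SPLP relaxation with at most $\nu^b$ plants and at most $\nu^b$ clients.

Let $\alpha^{\mathrm{sim}}_b(n)$ be the supremum, over instances with $n$ customers and at most $n^2$ depot–satellite arcs, of the best ratio of a simple SPLP relaxation with at most $n^b$ plants.

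**Proposition 12.** *(a) For every fixed integer $b\ge2$, as $n\to\infty$,*

$$
n^{1/3-o(1)}\le\alpha_b(n)\le4\lceil n^{1/3}\rceil+2 .
$$

*(b) For every fixed $\varepsilon>0$, all sufficiently large $n$ and all integers $4\le b\le n^{1-\varepsilon}$,*

$$
\alpha_b^{\mathrm{sim}}(n)=\Theta\big((n/b)^{1/3}\big),
$$

*where the constants depend only on $\varepsilon$.*

**Proof.** We may add copies of customers to a hard instance, since a relaxation of the larger instance restricts to a relaxation of the original one.

(a) The upper bound is Proposition 4 with parameter $1$, which uses at most $\nu^2$ plants. For the lower bound, fix $k$, take the largest $\kappa$ with $2^{\kappa(3k+1)}\le n$, and duplicate customers evenly until there are $n$. This multiplies the size by at most a constant depending on $k$. Proposition 11 with exponent $b+1$ gives $\liminf_n\log\alpha_b(n)/\log n\ge k/(3k+1)$. Now let $k\to\infty$.

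(b) Proposition 4 with parameter $\lfloor(b-1)/2\rfloor$ uses at most $n^2(n+1)+n^{b-1}\le n^b$ plants and gives the upper bound. For the lower bound, put $b'=\lceil4/\varepsilon\rceil b$ and $\alpha=\lfloor(n/(2560b'))^{1/3}\rfloor$. For large $n$, we have $\alpha>n^{\varepsilon/4}$, hence $\alpha^{b'}>n^b$. Apply Proposition 6 with $\alpha$ and $b'$, and add copies of customers. $\square$

## 8. Conclusion

The SPLP of Gendron and Semet has an unbounded worst-case ratio, and a polynomial number of additional plants brings the ratio down to $O(n^{1/3})$. No demand-independent SPLP of polynomial size with nonnegative costs achieves a smaller exponent on all networks. Our hard instances have only fixed costs at depots and satellites, so the lower bounds also hold for the two-level uncapacitated facility location problem, with or without single assignment. These are worst-case statements. We have run no experiments, and do not claim that the scaled relaxation of Proposition 4 is competitive on practical data.

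Two questions remain. The networks of Proposition 11 have quasi-polynomial size in $n$, and we do not know whether general relaxations can beat the exponent $1/3$ when the network size is polynomial in $n$. By Proposition 6, simple relaxations cannot. It would also be interesting to determine the factor $n^{o(1)}$ in Proposition 12(a).

## References

[1] Gendron B, Semet F. Formulations and relaxations for a multi-echelon capacitated location–distribution problem. *Computers & Operations Research* 2009;36:1335–55.

[2] Gendron B, Khuong P-V, Semet F. A Lagrangian-based branch-and-bound algorithm for the two-level uncapacitated facility location problem with single-assignment constraints. *Transportation Science* 2016;50:1286–99.

[3] Gendron B, Khuong P-V, Semet F. Comparison of formulations for the two-level uncapacitated facility location problem with single assignment constraints. *Computers & Operations Research* 2017;86:86–93.

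[4] Ageev A, Ye Y, Zhang J. Improved combinatorial approximation algorithms for the $k$-level facility location problem. *SIAM Journal on Discrete Mathematics* 2004;18:207–17.

[5] Zelikovsky A. A series of approximation algorithms for the acyclic directed Steiner tree problem. *Algorithmica* 1997;18:99–110.

[6] Helvig CS, Robins G, Zelikovsky A. An improved approximation scheme for the group Steiner problem. *Networks* 2001;37:8–20.

[7] Jia L, Lin G, Noubir G, Rajaraman R, Sundaram R. Universal approximations for TSP, Steiner tree, and set cover. *Proceedings of STOC*, 2005.

[8] Balcan M-F, Harvey NJA. Learning submodular functions. *Proceedings of STOC*, 2011.

[9] Badanidiyuru A, Dobzinski S, Fu H, Kleinberg R, Nisan N, Roughgarden T. Sketching valuation functions. *Proceedings of SODA*, 2012.

[10] Friggstad Z, Könemann J, Kun-Ko Y, Louis A, Shadravan M, Tulsiani M. Linear programming hierarchies suffice for directed Steiner tree. *Proceedings of IPCO*, 2014.

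[11] Hochbaum DS. Heuristics for the fixed cost median problem. *Mathematical Programming* 1982;22:148–62.

[12] Cornuéjols G, Nemhauser GL, Wolsey LA. A canonical representation of simple plant location problems and its applications. *SIAM Journal on Algebraic and Discrete Methods* 1980;1:261–72.

[13] MacWilliams FJ, Sloane NJA. *The theory of error-correcting codes*. North-Holland, 1977.

[14] Finner H. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability* 1992;20:1893–901.

[15] Chung KC, Yao TH. On lattices admitting unique Lagrange interpolations. *SIAM Journal on Numerical Analysis* 1977;14:735–43.

[16] Lovász L. On the ratio of optimal integral and fractional covers. *Discrete Mathematics* 1975;13:383–90.

[17] Chvátal V. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research* 1979;4:233–5.
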